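# Ultra high dimensional logistic additive model: Sharp Sparsity Limits under *k*-wise Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rates of Yang and Maiti (2020) for generalised additive models contain a factor that is exponential in the number $s$ of nonzero components. In this article we determine how far this factor can be reduced for the logistic link. We take $p\ge 2s$ uniform covariates, any $k$ of which are independent, with $k$ fixed. The components are centred, lie in a Sobolev ball and have $L_2$ norm at most one, and the risk is minimax over all such designs and functions. For $k=2,3$ the components are exactly orthogonal, yet a factor $e^{cs}$ is unavoidable. For $k\ge4$ we find the risk up to a factor $e^{o(\sqrt s)}$ as $s\to\infty$. It is the sum of a parametric, a selection and a nonparametric term. In each term the sample size is divided by a factor $e^{\zeta\sqrt s}$, where $\zeta$ is the smallest positive zero of an explicit Hermite polynomial. Consistent estimation and, for components of norm at least $1/2$, consistent selection then have a common sharp threshold. For $k=4$ and $\log p=n^\rho$, $0<\rho<1$, it is $s=\min\{1/3,(1-\rho)^2\}\log^2n$. The upper bounds come from a testing procedure that does not use the design distribution but is not computationally efficient.

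## 1 Introduction

The aim of this work is to find how many nonzero components a logistic additive model can contain before consistent estimation and selection become impossible. Let $(y_i,X_i)$, $i=1,\dots,n$, be independent copies of a binary response and a $p$-dimensional predictor. The logistic additive model (Hastie and Tibshirani, 1986) is

$$
\mathbb P(y_i=1\mid X_i)=\sigma\Big(\sum_{j=1}^p f_j(X_{ij})\Big),\qquad \sigma(\theta)=\frac1{1+e^{-\theta}}. \tag{1}
$$

At most $s$ of the smooth functions $f_j$ are nonzero. Both $s$ and $p$ may diverge, and $\log p$ may grow like a power of $n$.

Yang and Maiti (2020) studied a two step group lasso for generalised additive models in this regime, extending Huang et al. (2010) from the identity link and fixed $s$. Their rates contain the factor $\gamma_2^{-2s}$ with $\gamma_2<1/2$, so they tend to zero only if $s=O(\log n)$. The factor enters through a restricted eigenvalue condition, which they derive from an inequality of Stone (1985). This suggests that it is the price of collinearity among the components, and that it should disappear for a well conditioned design.

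They also assume that the variance function is bounded below. For model (1) this fails when the number of components of non-vanishing size diverges, because the linear predictor is then unbounded. The true cost of a diverging $s$ for the logistic link is therefore not settled by their theorems.

Several related results are available. For the identity link and independent covariates, Raskutti et al. (2012) found the minimax rate $s\log(p/s)/n+sn^{-2d/(2d+1)}$, where $d$ is the smoothness. Haris et al. (2022) obtained upper bounds of this form for general losses under compatibility and margin conditions. Ferrere et al. (2026) allowed dependent covariates and a growing dimension, for the identity link and a joint density bounded above and below uniformly in the dimension.

For linear logistic regression with a Gaussian design, the dependence on the signal strength is polynomial (Hsu and Mazumdar, 2024; Chardon et al., 2024; Chen and Mazumdar, 2026). Hazan et al. (2014) showed that fast rates need exponential factors for worst case designs. Chardon et al. (2024) showed that, for independent binary covariates, the maximum likelihood estimator needs exponentially many observations to exist when the signal lies on one coordinate. They also showed that diffuse signals can behave as in the Gaussian case.

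However, these results do not cover a signal spread over many bounded components when the design is controlled only through its low dimensional marginals.

In this paper we give these marginals their ideal form: any $k$ covariates are independent and uniform. We prove the following.

* For $k=2,3$ there is no collinearity at all, but the factor $e^{cs}$ is necessary. The range $s=O(\log n)$ cannot be enlarged.
* For every fixed $k\ge4$ the factor drops to $e^{\Theta(\sqrt s)}$. We find the exact constant in the exponent for each of the three terms of the minimax risk. The three constants can all be different.
* For $k\ge4$, estimation and selection have a sharp threshold of order $\log^2n$. In particular, no assumption on marginals of a fixed order that admits the uniform law can allow polynomial growth of $s$.

The connection between limited independence, the moment problem and orthogonal polynomials is known for random bits; see Tietäväinen (1990) and Benjamini et al. (2012). Boppana et al. (2019) showed that a sum of $s$ bits that are $k$-wise independent can be confined to a residue class with modulus of order $\sqrt{s/k}$. Our extremal polynomials are of the classical Chebyshev–Markov–Stieltjes type. Our estimator uses the testing principle of Birgé (2006) and Baraud et al. (2017). That the scale of a strong signal is harder to estimate than its direction, and is best estimated in a separate step, was shown for Gaussian designs by Chen and Mazumdar (2026). The new parts here are the minimax rates and thresholds, the exact continuous designs that attain them, and the bounds on how many directions can have low curvature.

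Section 2 specifies the model, notations and assumptions. Section 3 gives the estimator and the main results, and Section 4 is a short discussion. Appendix A constructs the designs, and Appendix B contains the proofs of the theorems.

## 2 Model

We consider model (1) with a random design. The law $P$ of $X_i$ on $[-1,1]^p$ is unknown, and $f(x)=\sum_jf_j(x_j)$ is the linear predictor.

### *Notations*

For $g$ on $[-1,1]$, put $\|g\|^2=\frac12\int_{-1}^1g^2$. Let $\mathbb H$ be the Hilbert space of additive functions $h=\sum_{j\le p}h_j(x_j)$ with $\int h_j=0$ and $\|h\|^2=\sum_j\|h_j\|^2<\infty$. For a set of indices $J$, write $h_J=\sum_{j\in J}h_j$. The true support is $T=\{j:f_j\ne0\}$.

Let $G$ be a standard normal variable and $H_N$ the monic Hermite polynomial of degree $N$ for its law. For $N\ge2$, let $\zeta_N$ be the smallest positive zero of $H_N$. Define

$$
\alpha_k=\zeta_{2\lfloor k/4\rfloor+1}\quad(k\ge4),\qquad \beta_k=\zeta_{2\lfloor (k+2)/4\rfloor}\quad(k\ge2).
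$$

By the interlacing of zeros (Szegő, 1975, Section 3.3), $\beta_k\le\beta_{k-1}<\alpha_k$ for $k\ge4$. The first values are as follows.

| $k$ | 4, 5 | 6 | 7 | 8, 9 | 10 | 11 |
|---|---|---|---|---|---|---|
| $\alpha_k$ | $\sqrt3$ | $\sqrt3$ | $\sqrt3$ | 1.356 | 1.356 | 1.356 |
| $\beta_{k-1}$ | 1 | 1 | 0.742 | 0.742 | 0.742 | 0.617 |
| $\beta_k$ | 1 | 0.742 | 0.742 | 0.742 | 0.617 | 0.617 |

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n,p,s,P$ or $f$.

### *Assumptions*

**Assumption 1** (On the design). The law $P$ is *$k$-wise uniform*: any $k$ coordinates are independent and uniform on $[-1,1]$. Here $k\ge2$ is fixed. The set of such laws is $\mathcal D_k$.

**Assumption 2** (On the components). For a fixed integer $d\ge1$ and a fixed $L\ge2$, each $f_j$ belongs to

$$
\mathcal W=\Big\{g\in W_2^d([-1,1]):\ \textstyle\int g=0,\ \|g\|\le1,\ \|g^{(d)}\|\le L\Big\},
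$$

and $|T|\le s$. The set of such $f$ is $\mathcal F$.

**Assumption 3** (On nonzero components, for selection only). For every $j\in T$, $\|f_j\|\ge1/2$. The corresponding subset of $\mathcal F$ is $\mathcal F^*$.

Under Assumption 1, $E_Ph^2=\|h\|^2$ for every $h\in\mathbb H$. So the population Gram matrix of any centred spline basis is block diagonal, and its conditioning does not depend on $s$. The bound $\|f_j\|\le1$ fixes the scale of the constants, and the linear function $\sqrt3x\in\mathcal W$ attains it.

We study the minimax risk and the minimax selection error,

$$
\mathcal R_k=\inf_{\hat f}\sup_{P\in\mathcal D_k,\,f\in\mathcal F}\mathbb E\sum_{j=1}^p\|\hat f_j-f_j\|^2,
\qquad
\mathcal E_k=\inf_{\hat T}\sup_{P\in\mathcal D_k,\,f\in\mathcal F^*}\mathbb P(\hat T\ne T).
$$

## 3 Methodology & Theoretical Properties

### 3.1 *A three step estimator*

When $s$ is large, the informative observations are those with a moderate linear predictor. We therefore compare candidates after clipping them.

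For $B\ge1$ write $\bar g=\max\{-B,\min(g,B)\}$. For $g,g'\in\mathcal F$, put $\Delta=\bar g'-\bar g$ and $\psi=\Delta^2/\{\sigma(\bar g')-\sigma(\bar g)\}$, with $\psi=0$ where $\Delta=0$. Define

$$
\Lambda(g,g')=\frac1n\sum_{i=1}^n\psi(X_i)\Big[y_i-\frac{\sigma(\bar g(X_i))+\sigma(\bar g'(X_i))}2\Big].
$$

Then $\Lambda(g,g')=-\Lambda(g',g)$, and large values favour $g'$. The *survivors* of a finite set $\mathcal G\subset\mathcal F$ at accuracy $\delta$ are

$$
\mathcal S(\mathcal G,B,\delta)=\Big\{g\in\mathcal G:\ \max_{g'\in\mathcal G}\Lambda(g,g')\le C_0B^2\delta^2\Big\},
$$

where $C_0$ is the absolute constant of Lemma B.3.

Split the sample into three parts of size $\lfloor n/3\rfloor$. Choose levels $B_1\le B_2\le B_3$ and accuracies $\delta_1<\dots<\delta_4$, as specified in Appendix B. Let $\mathcal G_1$ be a maximal subset of $\mathcal F$ whose points are more than $\delta_1$ apart. In step $i=1,2,3$, compute $\mathcal S(\mathcal G_i,B_i,\delta_i)$ from the $i$th part of the sample. Let $\mathcal G_{i+1}$ be a maximal subset of these survivors whose points are more than $\delta_{i+1}$ apart. The estimator $\hat f$ is any element of $\mathcal G_4$, or zero if this set is empty.

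A higher level is noisier but separates more candidates. The first step removes the dependence on $p$, and the second leaves a finite dimensional problem. The third solves that problem.

### 3.2 *Rate of convergence*

For $k\ge4$ and real $\varepsilon$, define

$$
\Psi(\varepsilon)=\frac{e^{(\alpha_k+\varepsilon)\sqrt s}}n+\frac{e^{(\beta_k+\varepsilon)\sqrt s}\log p}n+\Big(\frac{e^{(\beta_{k-1}+\varepsilon)\sqrt s}}n\Big)^{\frac{2d}{2d+1}}.
$$

**Theorem 3.1.** *Consider model (1) under Assumptions 1–2 with $k\ge4$. For every $\varepsilon>0$ there are $c>0$ and $s_0$, depending only on $k,d,L,\varepsilon$, such that for all $s\ge s_0$, $p\ge2s$ and $n\ge1$,*

$$
c\min\{1,\Psi(-\varepsilon)\}\le\mathcal R_k\le\Psi(\varepsilon).
$$

The proofs of all theorems are given in Appendix B.

**Remark 3.1.** The three terms come from the scale of $f$, the location of a component and the shape of a component. To see why their constants differ, take $k=4$ and $f=\sqrt s\,Z$. Four Gaussian moments allow $Z$ to lie essentially on $\{0,\pm\sqrt3\}$. Rescaling $f$ changes nothing where $Z=0$, and elsewhere a label disagrees with the sign of $f$ with probability about $e^{-\sqrt{3s}}$. This gives $\alpha_4=\sqrt3$. A general perturbation is visible where $Z=0$. Hiding it requires an empty interval around zero, whose half-width is at most $\beta_4=1$.

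**Remark 3.2.** Each lower bound uses a single design, so it also holds when $P$ is known. It applies under any assumption on the $k$-dimensional marginals that the uniform law satisfies. The first two terms use only linear components.

The lower bounds also hold for designs with a smooth, strictly positive joint density. To see this, add independent small Gaussian noise modulo 2 to each coordinate. This preserves $\mathcal D_k$. The proofs use finitely many Kullback–Leibler divergences, each the expectation of a continuous function of $X$, and these converge as the noise tends to zero.

### 3.3 *Variable selection*

Put $n_k(\varepsilon)=e^{(\alpha_k+\varepsilon)\sqrt s}+e^{(\beta_k+\varepsilon)\sqrt s}\log p$.

**Theorem 3.2.** *Under Assumptions 1–3, let $k\ge4$ and $\varepsilon>0$ be fixed, and let $s\to\infty$ with $p\ge2s$.*

*(i) If $n\ge n_k(\varepsilon)$, then $\mathcal E_k\to0$.*

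*(ii) If $n\le n_k(-\varepsilon)$, then $\liminf\mathcal E_k\ge1/2$.*

Letting $\varepsilon\downarrow0$ in the two theorems, and using $\beta_{k-1}<\alpha_k$, gives the threshold in the ultra high dimensional regime.

**Corollary 3.1.** *Fix $k\ge4$. Suppose that $n,s\to\infty$, $p\ge2s$, $\log\log p/\log n\to\rho\in[0,1)$ and $s/\log^2n\to\kappa\in[0,\infty]$. Put*

$$
\kappa^*=\min\Big\{\frac1{\alpha_k},\frac{1-\rho}{\beta_k}\Big\}^2 .
$$

*(i) If $\kappa<\kappa^*$, then $\mathcal E_k\to0$ and $\mathcal R_k=n^{-r+o(1)}$, where*

$$
r=\min\Big\{1-\alpha_k\sqrt\kappa,\ \ 1-\rho-\beta_k\sqrt\kappa,\ \ \frac{2d}{2d+1}\big(1-\beta_{k-1}\sqrt\kappa\big)\Big\}>0 .
$$

*(ii) If $\kappa>\kappa^*$, then $\liminf\mathcal R_k>0$ and $\liminf\mathcal E_k\ge1/2$.*

### 3.4 *Pairwise and three-wise independence*

Below four-wise independence, the exponential form in the rates of Yang and Maiti (2020) is the correct one.

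**Theorem 3.3.** *Under Assumptions 1–2 with $k\in\{2,3\}$, there are $c,C,s_0$ such that for all $s\ge s_0$, $p\ge2s$ and $n\ge1$,*

$$
c\min\Big\{1,\frac{e^{cs}}n\Big\}\le\mathcal R_k\le e^{Cs}\Big(\frac{\log p}n+n^{-\frac{2d}{2d+1}}\Big).
$$

*Under Assumption 3 we also have $\mathcal E_k\le16\mathcal R_k$, and $\mathcal E_k\ge1/4$ whenever $n\le e^{cs}$.*

**Remark 3.3.** If $\log p\le n^\rho$ with $\rho<1$, the threshold for $k=2,3$ is thus of order $\log n$. No eigenvalue condition on the population Gram matrix that holds for independent covariates can raise it, since that matrix is the same for all designs in $\mathcal D_2$. This does not contradict the theorems of Yang and Maiti, whose lower bound on the variance function fails in our examples. It shows that, for the logistic link, their exponential factor has a second cause besides collinearity.

## 4 Discussion

In this paper we determined the cost of diverging sparsity in the logistic additive model under $k$-wise uniform designs. It is $e^{\Theta(s)}$ for $k=2,3$. For fixed $k\ge4$ it is $e^{\Theta(\sqrt s)}$, with exact constants given by Hermite zeros. The effect is due to the link. With the identity link and Gaussian noise, the divergence between two regression functions is the same for every design in $\mathcal D_2$.

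Several questions remain. Our estimator searches over exponentially large sets, and we do not know whether the adaptive group lasso or another convex method attains Theorem 3.1. We have not matched the constants in Theorem 3.3, or determined the factor $e^{o(\sqrt s)}$ in Theorem 3.1. The sharp selection boundary for vanishing components, and the case where $k$ grows with $n$, are also left open.

## Appendix A Construction of the designs

We use the Gauss–Hermite rule $\nu_N$ (Szegő, 1975, Section 3.4). It is a probability measure with positive mass at each zero of $H_N$ and no mass elsewhere. It satisfies $\int Q\,d\nu_N=EQ(G)$ for all polynomials $Q$ of degree at most $2N-1$.

Let $\Gamma$ be a nondegenerate centred Gaussian vector in $\mathbb R^M$. Call $F\subset\mathbb R^M$ *$k$-ample* if $EQ(\Gamma)>0$ for every nonzero polynomial $Q$ of degree at most $k$ that is nonnegative on $F$.

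**Lemma A.1.** *Let $\lambda$ be a linear form with $\lambda(\Gamma)\sim N(0,1)$.*

*(i) If $k\ge2$ and $0<\tau<\beta_k$, then $\{|\lambda|\ge\tau\}$ is $k$-ample.*

*(ii) If $k\ge4$ and $0<\tau<\alpha_k$, then $\{\lambda=0\}\cup\{|\lambda|\ge\tau\}$ is $k$-ample.*

*Proof.* First let $M=1$, $\Gamma=G$ and $\lambda(z)=z$. Let $N$ be the index for which $\zeta_N=\beta_k$ in (i), or $\zeta_N=\alpha_k$ in (ii), as in their definitions. In both cases $k\le2N+1$. All nodes of $\nu_N$ lie in the given set $F$, and the nonzero nodes are interior to it.

Let $Q\ge0$ on $F$ have degree at most $k$. It is nonnegative near $\pm\infty$, so its degree is even and its coefficient $a$ of $z^{2N}$ is nonnegative. Applying the rule to $Q-aH_N^2$ gives

$$
EQ(G)=\int Q\,d\nu_N+a\,EH_N(G)^2\ge0 .
$$

Suppose equality holds. Then $\deg Q\le2N-2$ and $Q$ vanishes at every node, to second order at the nonzero ones. This gives at least $2N-1$ zeros, so $Q=0$.

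For general $M$, apply this to $Q_1(z)=E[Q(\Gamma)\mid\lambda(\Gamma)=z]$. This is a polynomial of degree at most $k$, and it is nonnegative on the one dimensional set. If $Q_1=0$, then $Q$ vanishes on $\{|\lambda|>\tau\}$, so $Q=0$. ∎

Let $\Phi(\mathbf w)$ be the vector of all monomials in $\mathbf w\in\mathbb R^M$ of degrees $1$ to $k$.

**Lemma A.2.** *Let $F$ be $k$-ample. There are a ball $\mathcal U$ centred at $E\Phi(\Gamma)$ and a constant $C_F$ with the following property. Suppose that $\operatorname{dist}(\mathbf w,F_m)\to0$ for every $\mathbf w\in F$. Then, for large $m$, every point of $\mathcal U$ equals $\int\Phi\,d\mu$ for some probability $\mu$ on finitely many points of $F_m$, all of norm at most $C_F$.*

*Proof.* The point $E\Phi(\Gamma)$ is interior to the convex hull of $\Phi(F)$. Otherwise a separating hyperplane would give a nonzero polynomial of degree at most $k$ that is nonnegative on $F$ and has mean zero.

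So $E\Phi(\Gamma)$ is interior to a simplex whose vertices are convex combinations of finitely many points $\Phi(\mathbf w^a)$, with $\mathbf w^a\in F$. Replace each $\mathbf w^a$ by a point of $F_m$ tending to it. The vertices move by $o(1)$, so a fixed ball stays inside the simplex. ∎

**Proposition A.1.** *Let $k\ge4$. Let $m$ be the largest even integer with $(k+1)(m+1)\le s$, and put $s'=(k+1)m$ and $S=\sqrt3(x_1+\dots+x_{s'})$. Fix $\tau>0$. For large $s$ there are laws on $[-1,1]^{s'}$ as follows.*

*(i) If $\tau<\alpha_k$ and $u$ is a fixed even integer, there is a $k$-wise uniform $P_u$ with*
$$P_u\big(|S|<\tau\sqrt s,\ S\ne\sqrt3u\big)\le e^{-cs}.$$

*(ii) If $\tau<\beta_k$, there is a $k$-wise uniform $P_*$ with $P_*(|S|<\tau\sqrt s)\le e^{-cs}$.*

*(iii) If $\tau<\beta_{k-1}$, there are a constant $\omega\in(0,1)$ and $(k-1)$-wise uniform laws $P',P''$ such that $\omega P'+(1-\omega)P''$ is $k$-wise uniform and $P'(|S|<\tau\sqrt s)\le e^{-cs}$.*

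*Proof.* **Blocks.** Take $k$ independent uniform variables on $[-1,1]$. Choose one more in $[-1,1)$ so that the sum $V$ of all $k+1$ is an odd integer. We call this vector a *block*. By addition modulo 2, a block is $k$-wise uniform, and its law is invariant under a change of sign.

Let $\pi_l=\mathbb P(|V|=l)$, where $l$ ranges over the finitely many odd values with positive probability. These include $l=1$. By pairwise independence, $\sum_l l^2\pi_l=(k+1)/3$.

Draw $U^{(1)},\dots,U^{(m)}$ independently from the block law conditioned on $V>0$. Our design is

$$
(\xi_1U^{(1)},\dots,\xi_mU^{(m)}),
$$

where the law of the signs $\xi_i$ depends on the $U^{(i)}$. If the signs are conditionally $k$-wise independent and fair, then any $k$ signed blocks are independent with the block law. The design is then $k$-wise uniform. The same holds with $k-1$ in place of $k$.

**Reduction to moments.** Condition on the $U^{(i)}$. Class $l$ consists of the $m_l$ blocks with sum $l$. Let $W_l$ be the sum of the signs in class $l$, and put $\mathbf w=(W_l/\sqrt m)_l$. Then

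$$
S=\sqrt3\sum_l lW_l=\sqrt{s'}\,\lambda(\mathbf w),\qquad \lambda(\mathbf w)=\sqrt{\frac3{k+1}}\sum_l l\,w_l .
$$

The attainable values of $W_l$ are the integers with $|W_l|\le m_l$ and $W_l\equiv m_l \pmod 2$.

We will choose a law for $\mathbf w$ and then assign the signs uniformly at random subject to $\mathbf w$. Given $\mathbf w$, the mean of a product of $j$ distinct signs is a polynomial in $\mathbf w$ of degree at most $j$, by the formula for factorial moments in sampling without replacement. This polynomial has mean zero under independent signs. Hence the signs are $k$-wise independent and fair as soon as $E\Phi(\mathbf w)$ equals its value $\mathbf M_m$ under independent signs. The same holds with $k-1$.

It is enough to find the required laws of $\mathbf w$, for large $s$, along every sequence with $s\to\infty$ and $m_l/m\to\pi_l$. They then exist whenever $s\ge s_0$ and $\max_l|m_l/m-\pi_l|\le\eta$, for some $s_0$ and $\eta>0$. By Hoeffding's inequality the last condition fails with probability at most $e^{-cs}$. When it fails we use independent signs.

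Along such a sequence $\mathbf M_m\to E\Phi(\Gamma)$, where $\Gamma\sim N(0,\operatorname{diag}(\pi_l))$. Moreover $\lambda(\Gamma)\sim N(0,1)$ and $s'/s\to1$.

**Part (i).** Take $\tau<\tau'<\alpha_k$ and $F=\{\lambda=0\}\cup\{|\lambda|\ge\tau'\}$. Let $F_m$ be the attainable $\mathbf w$ with $S=\sqrt3u$ or $|S|\ge\tau\sqrt s$. A point with $|\lambda|\ge\tau'$ is approximated in $F_m$ by rounding its coordinates. For a point with $\lambda=0$, round the coordinates with $l>1$ and set $W_1=u-\sum_{l>1}lW_l$. This has the parity of $m_1$, because $u$ and $m$ are even and every $l$ is odd. Lemmas A.1 and A.2 now give a law on $F_m$ with moments $\mathbf M_m$.

**Part (ii).** Argue in the same way with $F=\{|\lambda|\ge\tau'\}$ and $\tau<\tau'<\beta_k$.

**Part (iii).** The argument for (ii), with degree $k-1$, gives a law $\mu'$ on $\{|S|\ge\tau\sqrt s\}$ with the correct moments up to degree $k-1$. Its support lies in a ball that does not depend on the sequence, so $\int\Phi\,d\mu'$ is bounded. For a small constant $\omega$, the vector

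$$
\frac{\mathbf M_m-\omega\int\Phi\,d\mu'}{1-\omega}
$$

therefore lies eventually in the ball $\mathcal U$ of Lemma A.2 for $F=\mathbb R^M$. It is the moment vector of some law $\mu''$ on attainable points. Both $\mu'$ and $\mu''$ have the correct moments up to degree $k-1$, and their mixture has them up to degree $k$. ∎

**Proposition A.2.** *Let $m=\lfloor s/4\rfloor$ and $S=\sqrt3(x_1+\dots+x_{4m})$. For large $s$ there is a $3$-wise uniform law $P$ on $[-1,1]^{4m}$ with $P(0<|S|<s/5)\le e^{-cs}$.*

*Proof.* Use blocks of four variables whose sum $V$ is an even integer. Then $V\in\{0,\pm2\}$ is symmetric with $EV^2=4/3$, so $\mathbb P(V\ne0)=1/3$. We construct $3$-wise independent copies $V_1,\dots,V_m$ of $V$, and then draw the blocks independently given their sums. The resulting design is $3$-wise uniform.

Include each index in a set $A_0$ independently with probability $2/3$. Let $A$ be a uniformly random subset of $A_0$, conditioned to have even size if $|A_0|\ge4$. The indicators of $A$ are $3$-wise independent with mean $1/3$. The size $N=|A|$ can be coupled to within one of a binomial $(m,1/3)$ variable, so $\mathbb P(N<m/4)\le e^{-cs}$.

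If $N<m/4$, give the elements of $A$ independent signs $\xi_i$. Otherwise $N$ is even. In that case, with probability $1/N$ give them one common fair sign, and with the remaining probability give them a uniformly random balanced set of signs. Odd products have mean zero by symmetry, and

$$
E\xi_i\xi_j=\frac1N-\Big(1-\frac1N\Big)\frac1{N-1}=0\qquad(i\neq j).
$$

So the signs are $3$-wise independent and fair given $A$. Put $V_i=2\xi_i$ on $A$ and $V_i=0$ elsewhere. When $N\ge m/4$, either $S=0$ or $|S|=2\sqrt3N\ge s/5$. ∎

## Appendix B Proofs of lemmas and theorems

Throughout, $s$ is large. Every $o(1)$ is as $s\to\infty$, uniformly in the other parameters. We use two standard facts about $\mathcal W$.

First, there is $K\ge1$ with $\|g\|_\infty\le K\|g\|^{1/2}$ for $g\in\mathcal W$. This holds because $g$ has a zero and $\|g'\|$ is bounded on $\mathcal W$. Since $\mathcal W$ is convex and symmetric,

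$$
\|g\|_\infty\le Ks,\qquad \|g-g'\|_\infty\le4Ks\,\|g-g'\|^{1/2}\qquad(g,g'\in\mathcal F). \tag{2}
$$

Second, the $\eta$-entropy of $\mathcal W$ in $L_2$ is at most $C\eta^{-1/d}$ (Birman and Solomjak, 1967). Choose a support and cover each of its components at accuracy $\eta/(2\sqrt s)$. For $0<\eta\le1$, this partitions $\{g_J:g\in\mathcal F\}$ into at most

$$
\exp\big[s^C\{\log(2+|J|)+\eta^{-1/d}\}\big] \tag{3}
$$

sets of diameter at most $\eta$.

**Lemma B.1.** *Let the coordinates be fully independent. Let $Z=\sum_jz_j\in\mathbb H$ satisfy $\|z_j\|_\infty\le\eta\le1$ and $v=\|Z\|\le1$. For a fixed polynomial $q$, uniformly in $j$ and $h\in\mathbb H$,*

$$
E[q(Z)\mid X_j]=Eq(vG)+O(\eta), \tag{4}
$$

$$
E[h^2q(Z)]=\|h\|^2Eq(vG)+\langle h,Z\rangle^2Eq''(vG)+O(\eta)\|h\|^2 . \tag{5}
$$

*Proof.* For $l\ge3$, the $l$th cumulant of $Z$ is at most $C_l\sum_jE|z_j|^l\le C_l\eta$ in absolute value. Hence $EQ(Z)=EQ(vG)+O(\eta)$ for each fixed polynomial $Q$. This remains true when one or two summands are removed, since the variance changes by at most $2\eta^2$. Expanding $q$ in powers of $z_j$ gives (4), and so gives the diagonal terms of (5).

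For $i\ne j$, expand $q(Z)$ in powers of $z_i$ and $z_j$. After multiplication by $h_ih_j$, terms that lack either variable have mean zero. Also $|Eh_iz_i^a|\le\eta^{a-1}\|h_i\|\|z_i\|$ for $a\ge1$. Therefore

$$
E[h_ih_jq(Z)]=\langle h_i,z_i\rangle\langle h_j,z_j\rangle Eq''(vG)+O(\eta)\|h_i\|\|z_i\|\|h_j\|\|z_j\| .
$$

Sum over $i\ne j$, using $\sum_j\|h_j\|\|z_j\|\le\|h\|$ and $\sum_j\langle h_j,z_j\rangle^2\le\eta^2\|h\|^2$. ∎

The next lemma says that directions of low curvature are few. Outside a small subspace and a limited set of coordinates, a smaller clipping level is enough.

**Lemma B.2.** *Let $k\ge4$, and fix $\tau_1>\beta_k$, $\tau_2>\beta_{k-1}$ and $\tau_3>\alpha_k$. Let $P\in\mathcal D_k$, $f\in\mathcal F$ and $n\ge1$. For $i=1,2,3$ there are an orthogonal projection $\Pi_i$ on $\mathbb H$ of rank at most $s^C$ and an index set $J_i$ with $|J_i|\le s^Cn^2$, such that*

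$$
\|h\|^2\le s^C\Big\{E_P\big[h^2\,\mathbf 1(|f|\le\tau_i\sqrt s)\big]+\|\Pi_ih\|^2+\|h_{J_i}\|^2+\frac1n\Big\} \tag{6}
$$

*for all $h=g-g'$ with $g,g'\in\mathcal F$. Moreover $J_2=J_3=\emptyset$ and $\Pi_3=0$.*

*Proof.* Put $Z=f/\|f\|$ if $\|f\|\ge s^{1/4}$, and $Z=f/\sqrt s$ otherwise. The summands of $Z$ are bounded by $\eta=Ks^{-1/4}$, and $v=\|Z\|$ is either 1 or at most $s^{-1/4}$. Also $|Z|\le Ks$, and $|Z|\le\tau_i$ implies $|f|\le\tau_i\sqrt s$.

Let $N$ be the Hermite index that defines $\beta_k$, $\beta_{k-1}$ or $\alpha_k$, according as $i=1,2,3$. Define

$$
q(z)=(\tau_i^2-z^2)\prod_{x:\,H_N(x)=0,\ |x|>\zeta_N}(z-x)^2 .
$$

Its degree is $2N-2$ for even $N$ and $2N-4$ for odd $N$. So it is at most $k$, $k-1$ and $k-2$ in the three cases.

The polynomial $q$ is positive at $0$ and $\pm\zeta_N$, and it vanishes at all other nodes of $\nu_N$. The quadrature rule gives $Eq(G)>0$, and for $i=3$ it also gives $EG^2q(G)>0$. In particular $Eq(vG)\ge c$ for both kinds of $v$. Since $q\le C\mathbf 1_{[-\tau_i,\tau_i]}$,

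$$
E_P[h^2q(Z)]\le C\,E_P\big[h^2\,\mathbf 1(|f|\le\tau_i\sqrt s)\big]. \tag{7}
$$

It remains to bound the left side from below.

**Case $i=3$.** Every term in the expansion of $h^2q(Z)$ involves at most $k$ coordinates. Its mean under $P$ is therefore given by (5). If $v=1$, then $Eq''(G)=E(G^2-1)q(G)$, and the main term of (5) equals

$$
\big(\|h\|^2-\langle h,Z\rangle^2\big)Eq(G)+\langle h,Z\rangle^2EG^2q(G)\ge c\|h\|^2 .
$$

If $v\le s^{-1/4}$, the main term is $\{q(0)+o(1)\}\|h\|^2$. In both cases (6) follows from (7).

**Diagonal terms for $i=1,2$.** If $i=2$, each term of $h_j^2q(Z)$ involves at most $k$ coordinates. By (4), $E_P[h_j^2q(Z)]\ge c\|h_j\|^2$.

If $i=1$, we still have $E_Pq(Z)\ge c$. Put $q_j=E_P[q(Z)\mid X_j]-E_Pq(Z)$. By pairwise independence and Bessel's inequality,

$$
\sum_j\|q_j\|^2\le E_Pq(Z)^2\le s^C .
$$

So $J_1=\{j:\|q_j\|>1/n\}$ has at most $s^Cn^2$ elements. For $j\notin J_1$ we have $E_P[h_j^2q(Z)]\ge c\|h_j\|^2-4K^2/n$. For $j\in J_1$ we use $|q(Z)|\le s^C$. At most $2s$ of the $h_j$ are nonzero, so in both cases

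$$
\sum_jE_P[h_j^2q(Z)]\ge c_1\|h\|^2-s^C\big(\|h_{J_i}\|^2+1/n\big) \tag{8}
$$

for a constant $c_1>0$.

**Off-diagonal terms for $i=1,2$.** Write $\sum_{j\ne l}E_P[h_jh_lq(Z)]=\langle h,Ah\rangle$, where $A$ is a bounded symmetric operator on $\mathbb H$. Let $(e_a)$ be an orthonormal basis of the centred functions in $L_2([-1,1])$. By four-wise independence, the products $e_a(X_j)e_b(X_l)$ with $j<l$ are orthonormal in $L_2(P)$. Bessel's inequality bounds the Hilbert–Schmidt norm:

$$
\|A\|_{\rm HS}^2=\sum_{j\ne l}\sum_{a,b}\big\{E_P[e_a(X_j)e_b(X_l)q(Z)]\big\}^2\le2E_Pq(Z)^2\le s^C .
$$

Let $\Pi_i$ project onto the eigenvectors of $A$ whose eigenvalues exceed $c_1/2$ in absolute value. Its rank is at most $s^C$, and

$$
\langle h,Ah\rangle\ge-\tfrac12c_1\|h\|^2-s^C\|\Pi_ih\|^2 .
$$

Together with (7) and (8), this proves (6). ∎

**Lemma B.3.** *There is an absolute constant $C_0$ for which the following holds. Let $P\in\mathcal D_2$, and let $f\in\mathcal F$ be the true function. Let the finite set $\mathcal G\subset\mathcal F$ contain $g^*$ with $\|g^*-f\|\le2\delta$ and $\|g^*-f\|_\infty\le1$. Suppose that $B\ge1$ and*

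$$
e^B\log(n|\mathcal G|)\le n\delta^2 . \tag{9}
$$

*Then, with probability at least $1-1/n$, $g^*$ belongs to $\mathcal S(\mathcal G,B,\delta)$ and every survivor $g$ satisfies $E_P(\bar g-\bar g^*)^2\le16C_0B^2\delta^2$.*

*Proof.* Fix $g\in\mathcal G$ and consider $\Lambda(g,g^*)$. Put $\Delta=\bar g^*-\bar g$, $D^2=E_P\Delta^2$ and $a=\sigma'(\bar g^*)\ge e^{-B}/4$. Since $|(\log\sigma')'|\le1$,

$$
|\sigma(\bar g^*)-\sigma(\bar g)|\ge a\big(1-e^{-|\Delta|}\big)\ge\frac{a|\Delta|}{1+|\Delta|}.
$$

As $|\Delta|\le2B$, this gives $|\psi|\le3B|\Delta|/a$.

A summand of $\Lambda(g,g^*)$ equals $\Delta^2/2+\psi\{y-\sigma(\bar g^*)\}$. If $g^*>B$ then $\psi\ge0$, and if $g^*<-B$ then $\psi\le0$. So the summand is at least

$$
\chi=\Delta^2/2+\psi\{y-\sigma(g^*)\}.
$$

Because $|f-g^*|\le1$ and $\sigma'(g^*)\le a$, we have

$$
|\sigma(f)-\sigma(g^*)|\le Ca|f-g^*|,\qquad E\big[\{y-\sigma(g^*)\}^2\mid X\big]\le Ca .
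$$

It follows that

$$
E\chi\ge D^2/2-CBD\delta,\qquad E\chi^2\le CB^2e^BD^2,\qquad |\chi|\le CB^2e^B .
$$

Apply Bernstein's inequality with failure probability $1/(n|\mathcal G|)$ and use (9). With probability at least $1-1/n$, for all $g\in\mathcal G$,

$$
\Lambda(g,g^*)\ge D^2/2-CBD\delta-CB^2\delta^2\ge D^2/8-C_0B^2\delta^2 .
$$

By antisymmetry, $g^*$ survives. A survivor $g$ has $\Lambda(g,g^*)\le C_0B^2\delta^2$, which gives the bound on $D^2$. ∎

**Proof of Theorem 3.1, upper bound.** If $\Psi(\varepsilon)\ge s$, take $\hat f=0$. Otherwise put $\delta^2=\Psi(\varepsilon/2)$. Since $2d/(2d+1)\ge2/3$,

$$
1/n\le\delta^2\le e^{-\varepsilon\sqrt s/3}\Psi(\varepsilon)\le se^{-\varepsilon\sqrt s/3}. \tag{10}
$$

Let $\tau_1,\tau_2,\tau_3$ exceed $\beta_k,\beta_{k-1},\alpha_k$, respectively, by $\varepsilon/4$. Put $B_i=\tau_i\sqrt s+1$ and $\delta_i=s^{(i-1)C_1}\delta$, where $C_1$ is a large constant chosen below.

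For each fixed $C$ and large $s$,

$$
s^C\max\big\{e^{B_1}\log p,\ \ e^{B_2}\delta^{-1/d},\ \ e^{B_3}\log n\big\}\le n\delta^2 . \tag{11}
$$

The first two bounds follow from the second and third terms of $\Psi$. The last follows from the first term of $\Psi$ if $\log n\le s$. If $\log n>s$, it follows from $n\delta^2\ge n^{1/(2d+1)}$.

We show inductively that $\mathcal G_i$ contains some $g_i^*$ with $\|g_i^*-f\|\le2\delta_i$, and that

$$
\begin{aligned}
\log|\mathcal G_1|&\le s^C(\log p+\delta^{-1/d}), & \log|\mathcal G_2|&\le s^C(\log n+\delta^{-1/d}),\\
\log|\mathcal G_3|&\le s^C\log n, & |\mathcal G_4|&=1 .
\end{aligned} \tag{12}
$$

Each step will fail with probability at most $C/n$. For $i=1$ the claim follows from maximality and (3).

Suppose the claim holds for some $i\le3$, and condition on the earlier parts of the sample. By (2) and (10), $\|g_i^*-f\|_\infty\le1$. By (11), (12) and $B_1\le B_2\le B_3$, condition (9) holds for the $i$th part. So Lemma B.3 applies.

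On its event $g_i^*$ survives. By maximality, $\mathcal G_{i+1}$ contains a point within $\delta_{i+1}$ of $g_i^*$, and hence within $2\delta_{i+1}$ of $f$.

It remains to count $\mathcal G_{i+1}$. On the set $\Omega=\{|g_i^*|\le\tau_i\sqrt s\}$, clipping at level $B_i$ gives

$$
|\bar g-\bar g_i^*|\ge\min(1,|g-g_i^*|)\ge|g-g_i^*|/(2Ks).
$$

Therefore any two survivors $g,g'$ satisfy $E_P[(g-g')^2\mathbf 1_\Omega]\le s^C\delta_i^2$.

Apply Lemma B.2 with $g_i^*$ in place of $f$. Partition $\mathcal F$ into cells on which both $\Pi_ig$ and $g_{J_i}$ vary by at most $\delta$. The vector $\Pi_ig$ lies in a ball of radius $\sqrt s$ and dimension at most $s^C$, and $\delta\ge n^{-1/2}$. By a volume bound and (3), the logarithm of the number of cells is at most $s^C(\log n+\delta^{-1/d})$ for $i=1$, and at most $s^C\log n$ for $i=2$. For $i=3$ there is a single cell.

By (6), two survivors in the same cell are at most $s^C\delta_i$ apart, where $C$ does not depend on $C_1$. Choose $C_1>C$. Then $\mathcal G_{i+1}$ has at most one point in each cell, which proves (12). The cells are used only in the analysis, so the estimator does not depend on $P$.

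The loss never exceeds $4s$. By (10),

$$
\mathbb E\|\hat f-f\|^2\le4\delta_4^2+Cs/n\le\Psi(\varepsilon). \qquad\blacksquare
$$

**Proof of Theorem 3.1, lower bound.** We may assume that $\varepsilon$ is small. Since $\sigma'(\theta)\le e^{-|\theta|}$, Taylor's theorem bounds the Kullback–Leibler divergence between two samples with the same design:

$$
\mathrm{KL}(f,g)\le\frac n2\,E_P\Big[(f-g)^2\max_{\theta\text{ between }f,\,g}e^{-|\theta|}\Big]. \tag{13}
$$

We use three standard facts (Tsybakov, 2009, Chapter 2).

* If two hypotheses have divergence $o(1)$, every test has maximal error at least $1/2-o(1)$ (Le Cam).
* If $M\to\infty$ hypotheses have divergences $o(\log M)$ from a common law, the maximal error tends to one (Fano).
* If hypotheses are indexed by $\{0,1\}^M$ and neighbours have divergence at most one, the maximal expected Hamming error is at least $cM$ (Assouad).

Let $S$ be as in Proposition A.1. Coordinates whose law is not specified are uniform and independent of all the others. Note that $e^{-cs}\le e^{-\tau\sqrt s}$ for fixed $\tau$ and large $s$. It suffices to obtain each term of $\Psi(-\varepsilon)$, truncated at one.

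**First term.** Use $P_0$ from Proposition A.1(i) with $\tau=\alpha_k-\varepsilon/2$. Compare $f=S$ with $g=(1-t)S$, where

$$
t^2=s^{-1}\min\{1,e^{(\alpha_k-\varepsilon)\sqrt s}/n\}.
$$

The two functions agree where $S=0$. Where $|S|\ge\tau\sqrt s$, they have the same sign and absolute values at least $\tau\sqrt s-\tau$. By (13),

$$
\mathrm{KL}(f,g)\le Cns^2t^2e^{-\tau\sqrt s}=o(1).
$$

Since $\|f-g\|^2=s't^2$ and $s'/s\to1$, Le Cam's bound gives the first term.

**Second term.** Use $P_*$ with $\tau=\beta_k-\varepsilon/2$. Consider the $p-s\ge p/2$ functions

$$
f^{(j)}=S+t\sqrt3x_j\quad(s<j\le p),\qquad t^2=\min\{1,e^{(\beta_k-\varepsilon)\sqrt s}\log p/n\}. \tag{14}
$$

Their squared distances equal $2t^2$. By (13), $\mathrm{KL}(f^{(j)},S)\le Cnt^2e^{-\tau\sqrt s}=o(\log p)$. Fano's bound gives the second term.

**Third term.** Use Proposition A.1(iii) with $\tau=\beta_{k-1}-\varepsilon/2$. Let $X_s$ be uniform, and let $I\subset[-1,1]$ be an interval of length $2\omega$. Draw the first $s'$ coordinates from $P'$ if $X_s\in I$, and from $P''$ otherwise.

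This design is $k$-wise uniform. Any $k$ of the first $s'$ coordinates follow the mixture, and any $k-1$ of them are independent and uniform given $X_s$.

Divide $I$ into

$$
M=\Big\lceil\big(ne^{-(\beta_{k-1}-\varepsilon)\sqrt s}\big)^{1/(2d+1)}\Big\rceil
$$

equal intervals. Fix a nonzero smooth function with compact support in $(0,1)$ and integral zero. Let $\varphi_l$ be its copy rescaled horizontally to the $l$th interval. For $\vartheta\in\{0,1\}^M$ put

$$
f_\vartheta=S+c_0M^{-d}\sum_{l=1}^M\vartheta_l\varphi_l(x_s).
$$

For a small constant $c_0$, all of these belong to $\mathcal F$ and satisfy $|f_\vartheta-S|\le1$. Neighbours are at squared distance $cM^{-2d-1}$. They differ only where $X_s\in I$, so (13) bounds their divergence by $CnM^{-2d-1}e^{-\tau\sqrt s}=o(1)$. Assouad's bound gives $\mathcal R_k\ge cM^{-2d}$, which is the third term. ∎

**Proof of Theorem 3.2.** (i) The rule $\hat T=\{j:\|\hat f_j\|>1/4\}$ is correct whenever $\|\hat f-f\|<1/4$. By Markov's inequality, $\mathcal E_k\le16\mathcal R_k$ for every $k\ge2$. If $n\ge n_k(\varepsilon)$, then $\Psi(\varepsilon/2)\to0$ because $\beta_{k-1}<\alpha_k$. Now apply Theorem 3.1.

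(ii) We may assume that $\varepsilon$ is small. One of the two terms of $n_k(-\varepsilon)$ is at least $n/2$.

Suppose that $n\le2e^{(\beta_k-\varepsilon)\sqrt s}\log p$. Use the design $P_*$ and the functions (14) with $t=1$. They belong to $\mathcal F^*$ and have distinct supports. Their divergences from $S$ are $o(\log p)$, so Fano's bound applies.

Suppose instead that $n\le2e^{(\alpha_k-\varepsilon)\sqrt s}$. Choose $\tau<\alpha_k$ and a large even integer $1/\gamma$ such that $(1-\gamma)\tau>\alpha_k-\varepsilon$. Let the coordinates $s'+1,\dots,s'+k+1$ form a block with sum $V$, as in Proposition A.1. Given this block, draw the first $s'$ coordinates from $P_u$ with $u=V/\gamma$. Only finitely many values of $u$ occur, and all are even. The resulting design is $k$-wise uniform.

Compare

$$
f=S,\qquad g=(1-\gamma)S+\sqrt3(x_{s'+1}+\dots+x_{s'+k+1}).
$$

Both belong to $\mathcal F^*$, and their supports differ. Almost surely, they agree where $S=\sqrt3u$. Where $|S|\ge\tau\sqrt s$, they have the same sign and absolute values at least $(1-\gamma)\tau\sqrt s-C$. By (13),

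$$
\mathrm{KL}(f,g)\le Cns^2e^{-(1-\gamma)\tau\sqrt s}=o(1).
$$

Le Cam's bound completes the proof. ∎

**Proof of Theorem 3.3.** For the upper bound put $B=Ks$, so that clipping has no effect, and

$$
\delta^2=e^{(K+1)s}\big\{\log p/n+n^{-2d/(2d+1)}\big\}.
$$

If $e^s\delta^2\ge s$, take $\hat f=0$. Otherwise let $\mathcal G$ be a maximal subset of $\mathcal F$ whose points are more than $\delta$ apart. Let $\hat f$ be any survivor, or zero if there is none. By (2) and (3), the conditions of Lemma B.3 hold. Since $E_Ph^2=\|h\|^2$ on $\mathbb H$, the risk is at most $CB^2\delta^2+4s/n\le e^s\delta^2$. The bound $\mathcal E_k\le16\mathcal R_k$ was proved above.

For the lower bounds use the design and the function $S$ of Proposition A.2. This design lies in $\mathcal D_3\subset\mathcal D_2$.

For estimation, compare $S$ with $(1-t)S$, where $t^2=s^{-1}\min\{1,e^{c_2s}/n\}$. By (13) their divergence is at most $Cse^{c_2s}(e^{-s/10}+e^{-cs})$, which is $o(1)$ for a small constant $c_2$. Their squared distance is $4mt^2\ge st^2/2$. Le Cam's bound gives the claim.

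For selection, compare

$$
f=\tfrac12(S-\sqrt3x_1),\qquad g=f+\tfrac12S .
$$

Both belong to $\mathcal F^*$, and only $g$ depends on $x_1$. They agree where $S=0$. Where $|S|\ge s/5$, they have the same sign and absolute values at least $s/10-1$. Hence

$$
\mathrm{KL}(f,g)\le Cns^2(e^{-s/10}+e^{-cs})=o(1)
$$

when $n\le e^{c_2s}$. Le Cam's bound gives $\mathcal E_k\ge1/4$ for large $s$. ∎
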